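# The sharp smoothness threshold for universality of invertible neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Invertible neural networks (INNs) approximate diffeomorphisms together with their derivatives. In $L^p$, they even approximate maps that are not invertible. We determine how much smoothness the norm can carry before this second property is lost. For $d\ge2$ and $0<s<1$, INNs on $\mathbb R^d$ approximate all smooth maps in $W^{s,p}$ if and only if $sp\le\lfloor d/2\rfloor$, with one exception: in the plane, the borderline case $sp=1$ requires $p>2$. The negative part holds for every architecture with continuous invertible layers. The positive part holds for affine coupling flows, sum-of-squares flows, and neural ODEs. Our construction also shows that, for $d\ge5$, every map in $W^{1,\lfloor d/2\rfloor}$ is a weak limit of orientation-preserving diffeomorphisms. Hence, in these dimensions, the theorem of Hencl and Onninen on Jacobians of weak limits fails at its endpoint.

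## 1 Introduction

*Invertible neural networks* (INNs) are compositions of layers that are bijective by construction. Ishikawa et al. [1] established two kinds of universality for them. Suitable INNs approximate diffeomorphisms in the Sobolev norms $W^{r,p}$. Moreover, when $r=0$ and $p<\infty$, the target may be any continuous map, so that invertibility costs no representation power at all.

The second statement cannot hold for $r=1$, because a $W^{1,p}$-limit of diffeomorphisms has a Jacobian determinant of one sign. It is therefore natural to ask where, between zero derivatives and one, invertibility becomes a restriction. In this work, we answer this question for every dimension $d\ge2$ and every space $W^{s,p}$ with $0<s<1$ and $p<\infty$. Throughout, we put
$$m:=\lfloor d/2\rfloor .$$

If $sp>m$, convergence in $W^{s,p}$ controls the uniform error on typical $m$-dimensional planes. It then preserves linking numbers, and so it detects orientation.

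The difficulty lies on the line $sp=m$. There, a function on an $m$-plane can be changed near a *point* at negligible cost, but not near a *curve*. A coupling layer sees only $d-1$ coordinates. On a generic $m$-dimensional complex, these determine the input except on a set of double points, which is finite for odd $d$ and consists of curves for even $d$. We overcome this by letting the sheets that meet along a double curve use it in turns, on intervals of length $\delta$. Each sheet passes through the intervals of the others on exponentially small sets. The $p$-th power of the resulting error is $O(\delta^{p-2})$. The condition $p>2$ that this imposes turns out to be necessary in the plane.

**Our contributions.**

1. We characterize the pairs $(s,p)$ for which diffeomorphisms are dense among all maps, including every borderline case (Theorem 1). On the borderline, we prove that exponentially large Lipschitz constants are unavoidable (Proposition 1).
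2. For $d\ge5$ and $1<p<\infty$, we show that diffeomorphisms are weakly sequentially dense in $W^{1,p}$ exactly when $p\le m$ (Theorem 2).
3. We deduce the optimal fractional form of the $L^p$-universality theorems of [1] (Corollary 1).

**Notation.** We fix $d\ge2$ and $Q:=[0,1]^d$. We write $\mathrm{Diff}_+$ for the set of orientation-preserving $C^\infty$-diffeomorphisms of $\mathbb R^d$ with bounded Jacobian matrix. It is closed under composition. The symbol $\lesssim$ denotes an inequality up to a constant factor.

## 2 Preliminaries and Related Work

In this section, we fix the models and the norms, and we review earlier results.

### 2.1 Invertible Neural Networks

Following [1], for a set $\mathcal G$ of bijections of $\mathbb R^d$, we let $\mathrm{INN}_{\mathcal G}$ consist of the finite alternating compositions of elements of $\mathcal G$ and invertible affine maps. The examples studied there include neural ODEs (NODEs), sum-of-squares (SoS) flows, and single-coordinate affine coupling flows (ACFs). The last have the form
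$$(x',x_d)\mapsto\big(x',\,x_d\,e^{h_1(x')}+h_2(x')\big),\qquad h_1,h_2\in\mathcal H,$$
where $\mathcal H$ is a set of functions on $\mathbb R^{d-1}$.

### 2.2 Fractional Sobolev Universality

For a map $u$ on an $n$-dimensional domain and $1\le p<\infty$, let $\|u\|_{s,p}^p:=\|u\|_p^p+[u]_{s,p}^p$, where
$$[u]_{s,p}^p:=\iint\frac{|u(x)-u(x')|^p}{|x-x'|^{n+sp}}\,dx\,dx'\quad(0<s<1),\qquad [u]_{1,p}:=\|Du\|_p .$$

**Definition 1** ($W^{s,p}$-universality). A model $\mathcal M$ is *$W^{s,p}$-universal* for a class $\mathcal F$ if, on every cube, each element of $\mathcal F$ is a $W^{s,p}$-limit of elements of $\mathcal M$.

### 2.3 Related Work

The $L^p$-approximation of general maps by diffeomorphisms goes back to Brenier and Gangbo [2]. Li, Lin, and Shen [3] obtained it for flows of control systems. Building on [3, 4], Ishikawa et al. [1] obtained it for INNs. Ren and Lim [5] discuss linking numbers as an obstruction for neural architectures.

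The number $\lfloor d/2\rfloor$ is known from the theory of Sobolev homeomorphisms. Hencl and Malý [6] used linking numbers to show that the Jacobian of a $W^{1,p}$-homeomorphism cannot change sign if $p>m$ or $d\le3$. Hencl and Onninen [7] proved, in the same range, that weak $W^{1,p}$-limits of homeomorphisms with positive Jacobian have nonnegative Jacobian. Homeomorphisms with sign-changing Jacobian exist for $d\ge4$ and $p<m$ [8, 9]. Goldstein and Hajłasz [10] identified $p=m$ as the remaining case and excluded sign changes there under additional regularity assumptions. In fractional spaces, the continuity of the Jacobian is studied in [11], and an invertibility condition in [12].

We borrow three ideas. The obstruction for $sp>m$ adapts the linking argument of [6, 7]. Shearing along a direction in which a thin set projects injectively is a device of [8, 9]. Retraction onto a skeleton is standard for manifold-valued Sobolev maps [13, 14]. These ideas account for the cases $sp\ne m$. To our knowledge, the results for $sp=m$, the planar exception, and the treatment of double curves are new.

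## 3 General Framework

In this section, we state the main results independently of any architecture.

### 3.1 The Threshold for Universality

Our first theorem shows that a single target decides universality, namely the *fold*
$$f_*(x):=\big(|x_1-\tfrac12|,\,x_2,\dots,x_d\big).$$

**Theorem 1** (Sharp threshold). *Let $0<s<1$ and $1\le p<\infty$. The following are equivalent.*

1. *$\mathrm{Diff}_+$ is dense in $W^{s,p}(Q,\mathbb R^d)$.*
2. *The fold $f_*$ is a $W^{s,p}$-limit of continuous injections $Q\to\mathbb R^d$.*
3. *One of the following holds: (a) $sp<m$; (b) $sp=m$ and $d\ge3$; (c) $d=2$, $sp=1$, and $p>2$.*

We prove (3)⇒(1) in Appendix C and (2)⇒(3) in Appendix D. The implication (1)⇒(2) is immediate.

For example, diffeomorphisms are dense in $H^s=W^{s,2}$ exactly for $s<\frac12$ if $d=2$, exactly for $s\le\frac12$ if $d=3$, and for all $s<1$ if $d\ge4$.

On the borderline, our approximators have exponentially large derivatives. The next statement, proved in Appendix D, shows that this cannot be avoided.

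**Proposition 1.** *Let $0<s<1$ and $sp=m$. There is $c>0$ such that, for all small $\varepsilon>0$, every continuous injection $g:Q\to\mathbb R^d$ with $\|g-f_*\|_{s,p}\le\varepsilon$ satisfies*
$$\mathrm{Lip}(g)\ge\exp\big(c\,\varepsilon^{-p/(p-1)}\big).$$

### 3.2 Implication for One Full Derivative

For $s=1$, strong density fails. One can still ask for approximation with bounded energy.

**Theorem 2** (Weak universality). *Let $d\ge5$ and $1<p\le m$. Every $f\in W^{1,p}(Q,\mathbb R^d)$ is the weak limit of maps $g_n\in\mathrm{Diff}_+$ with*
$$\limsup_n\|Dg_n\|_p\le C_d\|Df\|_p .$$
*For $m<p<\infty$, the fold is not a weak $W^{1,p}$-limit of continuous injections.*

The last assertion is essentially contained in [7]. The main content is the case $p=m$, in which even a reflection is a weak limit of orientation-preserving diffeomorphisms.

*Remark.* Theorem 2 concerns limits. It does not produce a single $W^{1,m}$-homeomorphism with sign-changing Jacobian, which is the question of [10].

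## 4 Application of the General Framework

**Corollary 1.** *Let $0<s<1$ and $1\le p<\infty$, and let $\mathcal G$ consist of homeomorphisms of $\mathbb R^d$.*

1. *If condition (3) of Theorem 1 fails, then $\mathrm{INN}_{\mathcal G}$ is not $W^{s,p}$-universal for $C^\infty(\mathbb R^d,\mathbb R^d)$.*
2. *If condition (3) holds and $\mathrm{INN}_{\mathcal G}$ is $W^{1,p}$-universal for $\mathrm{Diff}_+$, then it is $W^{s,p}$-universal for $C^\infty(\mathbb R^d,\mathbb R^d)$.*

*Proof.* Smooth maps are dense in $W^{s,p}(Q)$, and $W^{1,p}(Q)$ embeds in $W^{s,p}(Q)$. Apply Theorem 1 and rescale. ∎

The universality assumed in part 2 holds for NODEs and SoS flows under the hypotheses of [1, Theorems 5 and 6] with $r=1$. It also holds for ACFs if $\mathcal H\subset C^1(\mathbb R^{d-1})$ approximates polynomials in $C^1$ on compact sets. This follows from the classical argument of Andersén and Lempert [15], which we recall in Appendix E. For such $\mathcal H$, the $L^p$-universality in [1, Theorem 3] therefore improves to exactly the range (3).

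## 5 Conclusion

We identified the fractional Sobolev norms in which invertibility places no restriction on what a network can approximate. The boundary is $sp=\lfloor d/2\rfloor$, and it belongs to the universal side except when $d=2$ and $p\le2$.

Our argument does not decide weak universality in $W^{1,2}$ for $d=4$, where the error $\delta^{p-2}$ does not tend to zero. The optimal growth rate in Proposition 1 also remains to be determined.

## Appendix A. Basic properties of the norms

We use the following standard facts on $\mathbb R^n$ and on cubes, for $0<s\le1$ and $1\le p<\infty$.

- **(A1)** We have $[T\circ u]_{s,p}\le\mathrm{Lip}(T)[u]_{s,p}$. On a cube, $u\mapsto T\circ u$ is continuous if $T$ is $C^1$ with bounded derivative. Bi-Lipschitz changes of variables and multiplication by bounded Lipschitz functions are bounded operators.
- **(A2)** $[u]_{s,p}\lesssim\|u\|_p^{1-s}\|Du\|_p^s$.
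- **(A3)** For a splitting $x=(y,z)$ of the coordinates, $\|u\|^p_{s,p}$ is comparable to $\int\|u(\cdot,z)\|_{s,p}^p\,dz+\int\|u(y,\cdot)\|_{s,p}^p\,dy$.
- **(A4)** If the sets $\{u_j\ne0\}$ are disjoint, then $\|\sum u_j\|_{s,p}^p\le2^{p-1}\sum\|u_j\|_{s,p}^p$. On $\mathbb R^n$ with $sp=n$, we have $\|u(\lambda\,\cdot)\|_{s,p}\le\|u\|_{s,p}$ for $\lambda\ge1$.

**Lemma 1.** *Let $s<1$, $1\le q\le p$, and $sp<q$. Suppose that $u_n\to0$ almost everywhere on a cube, and that $(u_n)$ is bounded in $L^\infty$ and in $W^{1,q}$ (in $BV$ if $q=1$). Then $u_n\to0$ in $W^{s,p}$.*

*Proof.* We have $\|u_n\|_p\to0$, $\|u_n\|_q\to0$, and
$$\|u_n(\cdot+h)-u_n\|_p^p\lesssim\min(\|u_n\|_q,|h|)^q,$$
where the left side is taken over the points at which both terms are defined. Integrate against $|h|^{-d-sp}\,dh$ and use dominated convergence. ∎

## Appendix B. Stability of approximation under composition

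Fix a cube, and let $\mathcal C$ be the closure of $\mathrm{Diff}_+$ in $W^{s,p}$ on that cube.

**Definition 2.** A *monotone coupling* is a Lipschitz map of $\mathbb R^d$ that, for some splitting $x=(y,z)$, has the form $T(y,z)=(T_0(y,z),z)$ with
$$\langle T_0(y,z)-T_0(y',z),\,y-y'\rangle\ge0 .$$
The block $z$ may be empty.

**Lemma 2.** *Let $0<s\le1$, $p>1$, and $u\in\mathcal C$, and let $T$ be a monotone coupling. Then $T\circ u\in\mathcal C$. If $T$ is also a bi-Lipschitz bijection of the cube, then $u\circ T\in\mathcal C$.*

*Proof.* Mollify $T_0$ at scale $1/n$ and add $y/n$. The resulting couplings $T_n$ are smooth, uniformly Lipschitz, and strongly monotone in $y$. Hence they belong to $\mathrm{Diff}_+$, and so does every convex combination $T'$ of them. By (A1), $T'\circ u\in\mathcal C$.

The sequence $T_n\circ u$ is bounded in the reflexive space $W^{s,p}$ and converges to $T\circ u$ in $L^p$. It therefore converges weakly. By Mazur's lemma, $T\circ u$ is a strong limit of maps $T'\circ u$. This proves the first assertion.

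In particular, $T\in\mathcal C$. If $F_n\in\mathrm{Diff}_+$ converge to $u$, then (A1) gives $F_n\circ T\in\mathcal C$ and $F_n\circ T\to u\circ T$. ∎

## Appendix C. Proof of universality

We call $(s,p)$ *admissible* if $0<s\le1$, $sp=m$, and
$$p>1\ \ (d\text{ odd}),\qquad p>2\ \ (d\text{ even}).$$
The admissible pairs with $s<1$ are those in (b) and (c) of Theorem 1. The pair $(1,m)$ is admissible exactly when $d\ge5$.

Divide $[0,N]^d$ into unit cubes, and let $X$ be the union of their $m$-dimensional faces. Triangulate the cubes in the standard way, without new vertices. This also triangulates $X$.

Write $x=c+t$, where $c$ is the center of a unit lattice cube containing $x$. Let $r(x)\in[0,1]$ be twice the $(m+1)$-th smallest of $|t_1|,\dots,|t_d|$. Let $\kappa$ truncate each coordinate to $[-\frac12,\frac12]$. For $r(x)>0$, define
$$\rho(x):=c+\kappa\big(t/r(x)\big).$$
At least $d-m$ coordinates of $\rho(x)$ are integers, so $\rho$ maps almost all of $[0,N]^d$ into $X$. In each unit cube, the set $\{r<\eta\}$ has measure $\lesssim\eta^{m+1}$. Thus
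$$1/r\in L^q_{\rm loc}\quad\text{for all }q<m+1. \tag{1}$$

**Proposition 2.** *Let $(s,p)$ be admissible, and let $f:[0,N]^d\to\mathbb R^d$ be affine on each simplex. Then $f\circ\rho\in\mathcal C$.*

We first deduce the theorems, and then prove Proposition 2 in three steps.

### C.1 Proof of (3)⇒(1) in Theorem 1, and of Theorem 2

Let $f$ be smooth on $Q$. Let $f_N$ be its piecewise affine interpolant on the grid of mesh $1/N$, and put $u_N(x):=f_N(\rho(Nx)/N)$. Lemma 3 below gives $|D\rho|\lesssim1/r$. Since $\rho$ preserves each unit cube,
$$\|u_N-f\|_\infty\to0,\qquad |Du_N(x)|\lesssim\frac{|Df(x)|+o(1)}{r(Nx)}. \tag{2}$$
By Proposition 2 and scaling, $u_N\in\mathcal C$ for every admissible pair.

*Cases (b) and (c).* By (1) and (2), Lemma 1 applies to $u_N-f$ with $q=\min(p,m+\frac12)$. Hence $f\in\mathcal C$. Smooth maps are dense, so $\mathcal C$ is the whole space.

*Case (a) with $d\ge3$.* Choose $s'\in(s,1)$ with $p':=m/s'\ge p$. The pair $(s',p')$ falls under (b), and $W^{s',p'}(Q)$ embeds in $W^{s,p}(Q)$ by Hölder's inequality. So every smooth map is again a limit of diffeomorphisms.

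*Case (a) with $d=2$.* Choose a compactly supported diffeomorphism $F$ with $|F(c)-f(c)|\le1/N$ at the center $c$ of each grid square. Let $v_N$ equal $F(c)$ on that square. Take increasing Lipschitz diffeomorphisms $h_n$ of $\mathbb R$ that converge boundedly and almost everywhere on $[0,1]$ to the map sending each grid interval to its midpoint.

Lemma 1 with $q=1$ gives $F(h_n(x_1),h_n(x_2))\to v_N$, so $v_N\in\mathcal C$. The jumps of $v_N$ are $O(1/N)$, so $(v_N)$ is bounded in $BV$. Lemma 1 now gives $v_N\to f$.

*Theorem 2.* For $d\ge5$, each $u_N$ is a strong $W^{1,m}$-limit of elements of $\mathrm{Diff}_+$. For $p\le m$, (1) and (2) give $\limsup\|Du_N\|_p\le C_d\|Df\|_p$. For general $f\in W^{1,p}$, smooth approximation and a diagonal argument yield $g_n\to f$ in $L^p$ with the stated bound. Since $p>1$, the convergence is weak in $W^{1,p}$.

If $p>m$, weak convergence in $W^{1,p}$ implies strong convergence in $W^{s,p}$ for $m/p<s<1$, by Rellich's theorem and (A2). For the fold, Appendix D excludes this. ∎

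In the rest of Appendix C, the pair $(s,p)$ is admissible and the cube is $[0,N]^d$.

### C.2 Step 1: From the cube to the skeleton

**Lemma 3.** *We have $\rho\in W^{1,q}$ for $q<m+1$, $|D\rho|\lesssim1/r$, and $\rho\in\mathcal C$.*

*Proof.* For $a\ge1$, put
$$\lambda_a(r):=\frac a{1+(a-1)r},\qquad R_a(x):=c+\kappa\big(\lambda_a(r(x))\,t\big).$$
Since $\lambda_a\ge1$, integer coordinates are fixed, and $R_a$ is a well-defined Lipschitz map of $\mathbb R^d$. We have $r\circ R_a=\lambda_a(r)r$ and $\lambda_a(\lambda_b(r)r)\lambda_b(r)=\lambda_{ab}(r)$. Hence $R_a\circ R_b=R_{ab}$.

At almost every point, the set $I$ of untruncated coordinates contains the coordinate that defines $r$. The matrix $DR_a$ vanishes outside the block $I\times I$. On that block it equals $\lambda_a\,\mathrm{Id}+\lambda_a'\,t\otimes\nabla r$, and $|\lambda_a'|\le a(a-1)$. Thus $\langle DR_a\,\xi,\xi\rangle\ge0$ when $a$ is close to $1$, and $R_a$ is then a monotone coupling. The composition law and Lemma 2 give $R_a\in\mathcal C$ for all $a$.

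The bounds $\lambda_a\le1/r$, $|\lambda_a'|\le\lambda_a/r$, and $|\lambda_at_i|\le\frac12$ for $i\in I$ give $|DR_a|\lesssim1/r$, uniformly in $a$. As $a\to\infty$, we have $R_a\to\rho$ and $DR_a\to D\rho$ almost everywhere. By (1), $R_a\to\rho$ in $W^{1,q}$ for every $q<m+1$. This suffices if $s=1$. If $s<1$, apply Lemma 1 with $q=\min(p,m+\frac12)$. ∎

For a Lipschitz map $u$ on $X$, define $\|u\|_X:=\|u\circ\rho\|_{s,p}$.

Given an $m$-face $\sigma$ of the grid, translate and permute the coordinates so that $x=(y,z)$ and $\sigma=[-\frac12,\frac12]^m\times\{0\}$. Put $w(z):=(1-2|z|_\infty)_+$. By the definition of $\rho$,
$$\rho(y,z)\in\operatorname{int}\sigma\iff|y|_\infty<w(z)/2,\quad\text{and then}\quad\rho(y,z)=(y/w(z),0). \tag{3}$$

**Lemma 4.** *If a Lipschitz map $u$ on $X$ vanishes outside $\operatorname{int}\sigma$, then $\|u\|_X\lesssim\|u\|_{W^{s,p}(\mathbb R^m)}$, where $u$ is extended by zero.*

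*Proof.* Take a partition of unity $(\zeta_k)_{k\ge0}$ on $\{w>0\}$ such that $\zeta_k$ is supported in $\{2^{-k-1}\le w\le2^{-k+1}\}$ and $\mathrm{Lip}(\zeta_k)\lesssim2^k$. These supports have measure $\lesssim2^{-k}$. Hence $\|\zeta_k\|_p^p\lesssim2^{-k}$ and, by (A2), $[\zeta_k]_{s,p}^p\lesssim2^{km-k}$. By (A3) and (A4), the map $V_k(y,z):=u(2^ky)\zeta_k(z)$ satisfies
$$\|V_k\|_{s,p}^p\lesssim2^{-k}\|u\|_{s,p}^p .$$

Let $w_k$ be $w$ truncated to $[2^{-k-1},2^{-k+1}]$. The maps
$$\Theta_k(y,z):=\big(y+(2^{-k}-w_k(z))\,\kappa(y/w_k(z)),\ z\big)$$
are bi-Lipschitz uniformly in $k$, and $V_k\circ\Theta_k=\zeta_k(z)\,u(y/w(z))$. By (3), $u\circ\rho=\sum_kV_k\circ\Theta_k$ on the cube. Apply (A1) and sum the geometric series. ∎

A *radial map* of $X$ is a bi-Lipschitz homeomorphism that is the identity outside a ball in the interior of an $m$-face and that, in this ball, changes only the distance from the center. A *reparametrization* is a finite composition of radial maps.

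**Lemma 5.** *If $g\circ\rho\in\mathcal C$ and $J$ is a reparametrization, then $g\circ J\circ\rho\in\mathcal C$.*

*Proof.* We may assume that $J$ is a radial map in $\sigma$. Extended by the identity to $\mathbb R^m$, it is the gradient of a convex function, hence monotone. Put
$$\tilde J(y,z):=\big(w(z)J(y/w(z)),\,z\big),$$
and let $\tilde J$ be the identity where $w=0$. Since $J-\mathrm{Id}$ is Lipschitz with compact support, $\tilde J$ is Lipschitz. Its inverse has the same form. Thus $\tilde J$ is a monotone coupling and a bi-Lipschitz bijection of the cube. By (3), $J\circ\rho=\rho\circ\tilde J$, so Lemma 2 applies. ∎

### C.3 Step 2: Reading a function from $d-1$ coordinates

We begin with the cost of hiding one bump. Fix $\vartheta\in(0,1)$. On $\mathbb R^m$, the *standard bump* is
$$\chi(y):=\min\Big(1,\frac{(1-|y|)_+}{1-\vartheta}\Big).$$
Its *plateau* is the ball $|y|\le\vartheta$. For $L\ge1$, let $J_L$ be the radial homeomorphism that sends the radius $\tau$ to
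$$\vartheta e^L\tau\quad(\tau\le e^{-L}),\qquad1-\frac{1-\vartheta}{L}\log\frac1\tau\quad(e^{-L}\le\tau\le1),\qquad\tau\quad(\tau\ge1).$$
It is a dilation on the preimage of the plateau. Moreover,
$$\chi\circ J_L=\omega_L,\qquad \omega_L(y):=\min\big(1,\,L^{-1}\log_+(1/|y|)\big).$$

**Lemma 6.** *We have $\|\omega_L\|_{s,p}^p\lesssim L^{1-p}$. For every Lipschitz map $g$, we have $\|g\circ J_L-g\|_{s,p}^p\lesssim L\,\mathrm{Lip}(g)^p$.*

*Proof.* Put $\ell(y):=\max(|y|,e^{-L})$. Let $v$ be either $L\omega_L$ or $(g\circ J_L-g)/\mathrm{Lip}(g)$. Then $v$ vanishes outside the unit ball, $\|v\|_p\lesssim1$, and $|Dv|\lesssim1/\ell$. We also have
$$|v(y)-v(y')|\lesssim\log\big(1+|y-y'|/\ell(y)\big)\qquad(|y|\le|y'|).$$
In the first case, this holds because $v=\log_+(1/\ell)$. In the second, use the gradient bound if $|y-y'|\le\ell(y)/2$, and use $|v|\le2$ otherwise.

If $s<1$, then $p>m$, so the inner integral below converges and
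$$[v]_{s,p}^p\lesssim\int_{|y|\le1}\int_{\mathbb R^m}\frac{\log^p(1+|h|/\ell(y))}{|h|^{2m}}\,dh\,dy\lesssim\int_{|y|\le1}\ell(y)^{-m}\,dy\lesssim L .$$
If $s=1$, then $p=m$, and the gradient bound gives the same estimate. ∎

A map $P:X\to\mathbb R^{d-1}$ that is affine on each simplex is *generic* if any $d$ distinct vertices have affinely independent images. The next lemma is the key step.

**Lemma 7.** *Let $P$ be generic, let $\varphi:X\to\mathbb R$ and $g:X\to\mathbb R^n$ be Lipschitz, and let $\varepsilon>0$. There are a reparametrization $J$ and a Lipschitz function $\psi:\mathbb R^{d-1}\to\mathbb R$ such that*
$$\|g\circ J-g\|_X<\varepsilon,\qquad\|\psi\circ P\circ J-\varphi\|_X<\varepsilon .$$

*Proof.* **The double set.** Since $m+1\le d$, the map $P$ is injective on each simplex. Suppose that two distinct open simplices, of dimensions $a$ and $b$, have intersecting images. Then the images of their vertices are affinely dependent. There are therefore more than $d$ of these vertices, and their images affinely span $\mathbb R^{d-1}$. Hence the intersection has dimension $a+b-d+1$.

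It follows that $P$ is injective on the union $X'$ of the simplices of dimension less than $m$. All overlaps are single points, except that two open $m$-simplices overlap in an open segment when $d$ is even.

Let $Z\subset\mathbb R^{d-1}$ be the set of points with several preimages. Let $E$ be the finite set consisting of the one-point overlaps, the endpoints of the segments, and the crossings of non-collinear segments. Then $Z\setminus E$ is a finite disjoint union of open segments $S$. Each $P^{-1}(S)$ consists of $\nu=\nu(S)\ge2$ segments, which we call *lifts*. Every lift lies in an open $m$-simplex.

We also need the following observation. *A Lipschitz function on $X$ that is constant on the fibers of $P$ equals $\psi\circ P$ for some Lipschitz $\psi$ on $\mathbb R^{d-1}$.* Indeed, the induced function is Lipschitz on the image of each closed simplex. It is therefore Lipschitz on the finite union $P(X)$ of these convex polytopes, and it extends by McShane's theorem. The same holds with $X'$ in place of $X$.

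**Removing $X'$ and the isolated points.** Choose a Lipschitz $\psi_0$ with $\psi_0\circ P=\varphi$ on $X'$. We may replace $\varphi$ by $\varphi-\psi_0\circ P$, provided that we append $\psi_0\circ P$ to the components of $g$. So we assume that $\varphi=0$ on $X'$.

As $\eta\to0$, the functions $\operatorname{sign}(\varphi)(|\varphi|-\eta)_+$ converge to $\varphi$ in $W^{1,p}$ on each face. By Lemma 4, they converge in $\|\cdot\|_X$. So we may assume that $\varphi$ vanishes near $X'$.

Next, at each of the finitely many points of $P^{-1}(E)\setminus X'$, multiply $\varphi$ by one minus a small rescaled copy of $\omega_L$. By (A1) and Lemmas 4 and 6, the change tends to zero as $L\to\infty$, since $p>1$. Thus we may assume that

$$\varphi\text{ vanishes near }X'\cup P^{-1}(E).$$

If $d$ is odd, then $Z\subset E$. So $\varphi$ is constant on fibers, and we finish with $J=\mathrm{Id}$.

From now on, $d$ is even and $p>2$. Constants may depend on $X,P,\varphi,g$, but not on the parameters $\delta$ and $L$.

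**Sharing a double segment.** Parametrize a segment $S$ affinely by $(0,1)$. The restrictions of $\varphi$ to its lifts become Lipschitz functions $\varphi^i$, $i\in\mathbb Z/\nu$, with compact support in $(0,1)$. Extend them by zero to $\mathbb R$.

For small $\delta>0$ and $k\in\mathbb Z$, let $\theta_k$ be the trapezoidal function supported in $[k\delta,(k+1)\delta]$ that equals $1$ on the middle third. Let $\theta_k'$ be the symmetric trapezoid that fills the gap between $\theta_k$ and $\theta_{k+\nu}$. Its plateau is $[(k+1)\delta,(k+\nu)\delta]$, and
$$\sum_{k\equiv i}(\theta_k+\theta_k')=1\qquad\text{for each }i\in\mathbb Z/\nu .$$
Put $\alpha_k:=\varphi^{k\bmod\nu}(k\delta)$ and $\Psi:=\sum_k\alpha_k\theta_k$. For every $i$, we then have
$$\Psi=\varphi^i+\eta^i-\sum_{k\equiv i}\alpha_k\theta_k'+\sum_{k\not\equiv i}\alpha_k\theta_k,\qquad\eta^i:=\sum_{k\equiv i}(\alpha_k-\varphi^i)(\theta_k+\theta_k'). \tag{4}$$
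For $k\equiv i$, we have $|\alpha_k-\varphi^i|\lesssim\delta$ on the support of $\theta_k+\theta_k'$. Hence $|\eta^i|\lesssim\delta$ and $\mathrm{Lip}(\eta^i)\lesssim1$.

For small $\delta$, all nonzero terms in (4) are supported in a fixed compact subinterval of $(0,1)$. On the $i$-th lift, keep the trapezoids $\theta_k'$ with $k\equiv i$ that meet this subinterval. Keep also the $\theta_k$ under their plateaus. The discarded trapezoids have coefficient zero.

Now extend the terms of (4) from the $i$-th lift to its simplex.

- Extend each trapezoid radially about its midpoint. It becomes a rescaled standard bump of radius $\lesssim\delta$, with $\vartheta$ in a fixed finite set. Call it *large* if it comes from some $\theta_k'$, and *small* otherwise.
- Extend $\eta^i$ constantly in the normal directions, and cut it off linearly at distance $\delta$ from the lift.

For small $\delta$, the extensions belonging to different lifts have disjoint supports inside open simplices. Each meets $P^{-1}(Z\cup E)$ only in its own lift. Doing this for all segments and all lifts, we obtain a Lipschitz function
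$$\Phi=\varphi+\eta+\sum_j\beta_j\chi_j\quad\text{on }X$$
with the following properties.

1. There are $\lesssim1/\delta$ bumps $\chi_j$, and $|\beta_j|\lesssim1$.
2. The balls of the large bumps are disjoint. The balls of the small bumps have disjoint interiors, and each lies in the plateau of a large bump.
3. We have $|\eta|\lesssim\delta$ and $\mathrm{Lip}(\eta)\lesssim1$, and the support of $\eta$ has $m$-dimensional measure $\lesssim\delta^{m-1}$.

By (4), $\Phi$ equals the same function $\Psi$ on all lifts of $S$. It also vanishes on $P^{-1}(E)$. Hence $\Phi$ is constant on fibers, and $\Phi=\psi\circ P$ with $\psi$ Lipschitz.

**Hiding the bumps.** Let $J'$ apply the appropriate rescaled $J_L$ in the ball of every small bump. Let $J''$ do the same for every large bump. Put $J:=J'\circ J''$.

A large bump is unchanged by $J'$, and $J''$ turns it into a rescaled $\omega_L$. A small bump is turned into a rescaled $\omega_L$ by $J'$. Since it lies in a plateau, $J''$ only rescales it further. Within each of the two families, the resulting functions are nonzero on disjoint sets. By (A4) and Lemmas 4 and 6,
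$$\Big\|\sum_j\beta_j\,\chi_j\circ J\Big\|_X^p\lesssim\delta^{-1}L^{1-p}. \tag{5}$$

For a Lipschitz map $h$ on $X$, write
$$h\circ J-h=(h\circ J'-h)\circ J''+(h\circ J''-h).$$
Each of the two terms is a disjoint sum of $\lesssim1/\delta$ rescaled functions of the second type in Lemma 6. After a bump's ball is rescaled to the unit ball, $h$ has Lipschitz constant $\lesssim\delta\,\mathrm{Lip}(h)$. Therefore,
$$\|h\circ J-h\|_X^p\lesssim\delta^{p-1}L\,\mathrm{Lip}(h)^p. \tag{6}$$

Property 3, (A2), and Lemma 4 give
$$\|\eta\|_X^p\lesssim\delta^{(1-s)p+m-1}=\delta^{p-1}. \tag{7}$$

Finally,
$$\psi\circ P\circ J-\varphi=\big((\varphi+\eta)\circ J-(\varphi+\eta)\big)+\eta+\sum_j\beta_j\,\chi_j\circ J .$$
Take $L=1/\delta$. Then (5)–(7) yield
$$\|\psi\circ P\circ J-\varphi\|_X^p+\|g\circ J-g\|_X^p\lesssim\delta^{p-2},$$
which tends to zero because $p>2$. ∎

### C.4 Step 3: Replacing the coordinates one at a time

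*Proof of Proposition 2.* Let $\iota$ be a map that is affine on each simplex and whose vertex values are close to those of the identity. Put
$$g_k:=(f_1,\dots,f_k,\iota_{k+1},\dots,\iota_d),\qquad0\le k\le d .$$
Let $P_k$ be $g_k|_X$ with its $k$-th coordinate deleted.

Genericity of all the $P_k$ amounts to the nonvanishing of finitely many nonzero polynomials in the vertex values of $f$ and $\iota$. The map $f\circ\rho$ depends continuously on these values, and $\mathcal C$ is closed. We may therefore assume that every $P_k$ is generic.

If $\iota$ is close enough to the identity, then $\iota-\mathrm{Id}$ extends to $\mathbb R^d$ with Lipschitz constant less than $1$. So $\iota$ extends to a monotone coupling, and Lemmas 2 and 3 give $g_0\circ\rho\in\mathcal C$.

Suppose that $g_{k-1}\circ\rho\in\mathcal C$. Apply Lemma 7 with $P=P_k$, $\varphi=f_k-\iota_k$, and $g=g_{k-1}$. Let $T$ add to the $k$-th coordinate the value of $\psi$ at the other coordinates. This is a monotone coupling, so Lemmas 2 and 5 give $T\circ g_{k-1}\circ J\circ\rho\in\mathcal C$. On $X$, we have
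$$T\circ g_{k-1}\circ J-g_k=(g_{k-1}\circ J-g_{k-1})+(\psi\circ P_k\circ J-\varphi)\,e_k,$$
where $e_k$ is the $k$-th unit vector. The right side has norm less than $2\varepsilon$. Since $\varepsilon$ is arbitrary, $g_k\circ\rho\in\mathcal C$. The case $k=d$ is the assertion. ∎

## Appendix D. Proof of the obstructions

A continuous injection $g:Q\to\mathbb R^d$ has a constant local degree $\pm1$ on the interior of $Q$, which we call its *sign*. It multiplies linking numbers of disjoint cycles in the interior by this sign. On the two halves of $Q$, the fold $f_*$ is an isometry, with opposite signs.

### D.1 Linking numbers

**Lemma 8.** *There is $c>0$ with the following property. For every continuous injection $g:Q\to\mathbb R^d$, there is a splitting $x=(y,z)$ with $y\in\mathbb R^m$ such that the set*
$$\{z:\ \max_y|g(y,z)-f_*(y,z)|\ge c\}$$
*has measure at least $c$.*

*Proof.* Put $b:=d-1-m$, so that $b\le m$. The spheres
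$$\partial([-1,1]^{m+1})\times\{0\}^b\qquad\text{and}\qquad\{0\}^m\times\partial([0,2]\times[-1,1]^b)$$
have linking number $\pm1$. Place a small copy of this link in the interior of the half of $Q$ on which $f_*$ and $g$ have opposite signs. Fix $c_0>0$, depending only on $d$, such that the two spheres are more than $2c_0$ apart and all translates by $|v|<c_0$ stay in that interior.

If $|g-f_*|<c_0$ on such a translate, then the straight-line homotopy from $g$ to $f_*$ keeps the images of the two spheres disjoint. It preserves their linking number, contradicting the choice of signs. So every translate contains a point where $|g-f_*|\ge c_0$.

The link has finitely many faces, each contained in a plane parallel to a coordinate $m$-plane. One face contains such a point for a fixed proportion of the vectors $v$. Fubini's theorem completes the proof. ∎

### D.2 Proof of (2)⇒(3) in Theorem 1

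*The case $sp>m$.* On an $m$-dimensional cube, the $W^{s,p}$-norm dominates the supremum norm. Lemma 8 and (A3) bound $\|g-f_*\|_{s,p}$ below by a positive constant, for every continuous injection $g$.

*The case $d=2$, $sp=1$, $1<p\le2$.* Suppose that continuous injections $g_n$ converge to $f_*$. Passing to a subsequence, we may assume that they all have the same sign. Consider concentric circles in the half of $Q$ on which $f_*$ has the opposite sign.

Apply (A3) in polar coordinates. Along a further subsequence, $g_n\to f_*$ in $W^{1/p,p}$ on almost every circle. For each $n$, the images of the circles are disjoint, so all but countably many have area zero. Fix a circle with both properties. Denote the restrictions of $g_n$ and $f_*$ to it by $\gamma_n,\gamma:S^1\to\mathbb C$.

For $1<p\le2$, the Sobolev embedding $W^{1/p,p}(S^1)\subset H^{1/2}(S^1)$ gives $\gamma_n\to\gamma$ in $H^{1/2}$. The signed area
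$$A(\gamma):=\pi\sum_{k\in\mathbb Z}k\,|\hat\gamma(k)|^2$$
is continuous on $H^{1/2}$. Hence $A(\gamma_n)\to A(\gamma)$.

The harmonic extension $U_n$ of $\gamma_n$ is continuous on the closed disc and belongs to $W^{1,2}$, and $A(\gamma_n)=\int\det DU_n$. Since $\gamma_n(S^1)$ has area zero, the area formula identifies this integral with the integral over the plane of the winding number of $\gamma_n$. Thus $A(\gamma_n)$ has the sign of $g_n$. But $A(\gamma)$ is nonzero and has the opposite sign, a contradiction. ∎

### D.3 Proof of Proposition 1

We may assume that $g$ is Lipschitz. By Lemma 8 and (A3), the restriction $u$ of $g-f_*$ to some $m$-dimensional slice satisfies $\|u\|_{s,p}\lesssim\varepsilon$ and $|u(y_0)|\ge c$ at some point $y_0$.

Let $I_j\ni y_0$ be nested dyadic cubes of side $2^{-j}$, and let $u_j$ be the mean of $u$ on $I_j$. Then $|u_0|\lesssim\varepsilon$. By Jensen's inequality and $sp=m$,
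$$\sum_j|u_{j+1}-u_j|^p\lesssim\sum_j2^{2mj}\iint_{I_j\times I_j}|u(y)-u(y')|^p\,dy\,dy'\lesssim[u]_{s,p}^p\lesssim\varepsilon^p .$$
Hölder's inequality gives $|u_n|\lesssim\varepsilon\,n^{1-1/p}$ for $n\ge1$.

On the other hand, $|u_n-u(y_0)|\le c/2$ for some $n\lesssim\log(2+\mathrm{Lip}(g))$. Therefore $\log(2+\mathrm{Lip}(g))\gtrsim\varepsilon^{-p/(p-1)}$. ∎

## Appendix E. Affine coupling flows

We recall, in real form, the argument of [15] used in Section 4.

Polynomial vector fields are spanned by the fields $l(x)^kv$, where $l$ is a linear form and $v$ is a vector. If $l(v)=0$, such a field is $x_1^k\partial_2$ in suitable linear coordinates. Otherwise, it is a multiple of
$$x_1^k\partial_1=(x_1^k\partial_1-kx_1^{k-1}x_2\partial_2)+kx_1^{k-1}x_2\partial_2 .$$
The bracket is the Hamiltonian field of $x_1^kx_2$. Writing this polynomial as a linear combination of powers of linear forms in $(x_1,x_2)$ expresses the bracket as a sum of fields of the first kind. The flows of $x_1^k\partial_2$ and $x_1^{k-1}x_2\partial_2$ are ACFs with polynomial $h_1,h_2$, up to a permutation of coordinates. Hence every polynomial field is a finite sum of fields whose flows are linearly conjugate to such ACFs.

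Now let $F\in\mathrm{Diff}_+$. The isotopy $(F(\tau x)-F(0))/\tau$, $0\le\tau\le1$, shows that $F$ is, up to affine maps, the time-one map of a smooth time-dependent field. On a compact set containing the relevant trajectories, approximate this field in $C^1$ by fields that are polynomial in space and piecewise constant in time. The Lie–Trotter product formula, applied to the flows together with their variational equations, then approximates $F$ in $C^1$ on any given cube by compositions of affine maps and polynomial ACFs. Finally, replace the finitely many polynomials by $C^1$-approximations from $\mathcal H$. ∎
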